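# SAME CHAIN, DIFFERENT LOSS: THE SPEED OF CONSISTENCY TUNING AND ITS OPTIMAL TRAINING PATH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In consistency tuning, a correction must travel up a chain of noise levels before it reaches the one-step generator. A recent theorem bounds the time this takes by the resistance of the training path. It assumes a squared loss and scalar, ordered errors, although the method it models uses the unsquared norm. We treat convex functions of the residual norm and arbitrary errors in any dimension, with the following results. (i) One scalar chain is the exact worst case. (ii) For losses with a concave derivative, one formula bounds the error, and it is exact for both the squared and the unsquared norm. (iii) For the norm smoothed at a scale $c$, a deterministic formula gives the worst-case error up to $O(\sqrt c\log(1/c))$, uniformly in the number of levels and in the training path. The square root cannot be improved. (iv) Up to this error, we find the best fixed path and the best curriculum for every budget. With exact targets, uniform training is exactly optimal. With noisy targets, a mixture of a uniform and a square-root density needs at most three times the budget of the best fixed path.

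## 1 INTRODUCTION

A consistency model turns noise into an image with one network evaluation (Song et al., 2023). Easy Consistency Tuning (ECT; Geng et al., 2025) obtains one by regressing the output at each noise level onto the frozen output at a slightly lower level. Two such levels form a *link*, and the distribution from which levels are drawn is the *training path*.

The paper *Small Loss, Poor Generator* (Anonymous, 2026), which we call SLPG, asks which path is best for a fixed budget. Its central result, Theorem 3, concerns a chain whose $i$-th link is trained at rate $\lambda_i$. It bounds the generator's error through the *resistance* $R=\sum_i1/\lambda_i$, and it motivates drawing a share of the levels uniformly.

That theorem leaves three matters open. Its errors are scalars that increase with the level. Its loss is quadratic, whereas ECT uses the Euclidean norm on CIFAR-10 and improved consistency training uses the pseudo-Huber loss (Song & Dhariwal, 2024). Finally, it does not identify an optimal path. The choice of loss changes the answer: under the norm, a path can have a smaller resistance than another and still be $N/2$ times slower on a chain of $N$ links (Section 5.3).

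This paper makes three contributions. (i) Speed: we extend the theorem to nonlinear, vector-valued chains (Theorems 1 and 2). Our main result determines the whole worst-case error curve for norm-like losses, with no regularity assumption on the rates (Theorem 3). (ii) Design: we optimise this curve over all fixed paths and over all curricula (Theorems 4 and 5). (iii) Examples: we show that the chain arises exactly in function-space distillation for general data, and in teacher-free tuning for Gaussian data (Section 5). Like SLPG, we assume gradient flow and no sharing of weights between levels. We report no experiments.

## 2 PRELIMINARIES AND RELATED WORK

**Levels and paths.** Let $t_0<\dots<t_N=T'$ be the noise levels, where generation starts at $T'$. Put $\Delta_i=t_i-t_{i-1}$ and $T=\sum_i\Delta_i$. ECT divides its loss by the gap, so a link drawn with probability $\Delta_i\lambda_i$ has weight $\lambda_i$. A **path** is therefore a vector of positive rates with $\sum_i\Delta_i\lambda_i\le1$; any remaining draws fall outside the chain. These are the rates of SLPG with the gap held constant on each link. The **uniform path** is $\lambda_i=1/T$.

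**The chain.** Let $q_i\in\mathbb R^n$ be the error at level $i$, with $q_0\equiv0$, and let $d_i=q_i-q_{i-1}$. Link $i$ has loss $G_i(\|q_i-\operatorname{sg}q_{i-1}\|)$, where sg stops the gradient and $G_i$ is convex and increasing. With $g_i=G_i'$, gradient flow reads, for almost every training time,

$$\dot q_i=-g_i(\|d_i\|)\frac{d_i}{\|d_i\|}\quad\text{if }d_i\ne0,\qquad \|\dot q_i\|\le g_i(0)\quad\text{if }d_i=0.\tag{1}$$

For a finite convex $\Phi$ and $f\in L^2_{\rm loc}$, the inclusion $\dot d+\partial\Phi(d)\ni f$ has a unique absolutely continuous solution from each initial point, and $\dot d\in L^2_{\rm loc}$ (Brezis, 1973, Theorem 3.6). Applying this link by link with $f=-\dot q_{i-1}$ shows that (1) is well posed. The squared loss has $g_i(x)=\lambda_ix$, and the norm has $g_i\equiv\lambda_i$.

**The result that we extend.** Throughout, $E_1,\dots,E_N$ are independent Exp(1) variables. For the squared loss, $n=1$ and $0\le q_1(0)\le\dots\le q_N(0)$, Theorem 3 of SLPG states that raising the rates cannot raise $q_N(s)$, and that

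$$q_N(s)=\sum_kd_k(0)\,\mathbb P\Big(\sum_{i\ge k}\frac{E_i}{\lambda_i}>s\Big),\qquad q_N(0)e^{-\lambda_Ns}\le q_N(s)\le\frac{q_N(0)R}{s}.\tag{2}$$

**Training dynamics and noise allocation.** Shen et al. (2026) and Nath et al. (2026) solve the functional gradient flows of squared stop-gradient objectives for flow maps. Nath et al. allow a sampling density, obtain a rate governed by its minimum, and also study updates normalised by one global factor. Their objectives differ from (1), where each link applies its own nonlinearity. Ambrogioni et al. (2026) derive a square-root allocation of noise levels for diffusion training from the asymptotic variance of stochastic gradient descent. Their targets do not depend on the model, and our square-root law has a different origin.

**Chains of followers.** For ordered scalars, (1) is a car-following model (Newell, 1961). Cardaliaguet & Forcadel (2019) prove that such a model with independent, identically distributed drivers converges to a Hamilton–Jacobi equation. Square-root error estimates for monotone schemes are classical for regular problems (Crandall & Lions, 1984), and are known for fluxes with finitely many discontinuities (Badwaik & Ruf, 2019). Optimising over all paths requires an estimate that survives arbitrary changes of rate from one link to the next. Theorem 3 provides one.

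## 3 OPTIMAL TRAINING PATHS

We first describe the paths that the theory selects. Without a teacher, the target of link $i$ is noisy, at a scale $c_i=\sigma_i\Delta_i>0$, and averaging over this noise smooths the norm. We model this by

$$g_i(x)=\lambda_i\psi(x/c_i).\tag{3}$$

Here $\psi$ is a **profile**: a $C^1$, increasing, strictly concave function on $[0,\infty)$ with $\psi(0)=0$, $\psi'(0)\le1$ and $1-1/x\le\psi(x)<1$. The norm under isotropic Gaussian noise has this form, as does the pseudo-Huber loss (Appendix A.6). Put

$$\chi=\psi^{-1},\qquad Z=\sum_i\Delta_i\sqrt{\sigma_i},\qquad s_0=\chi'(0)Z^2.$$

> **Algorithm 1: the path for a budget $s>s_0$.**
>
> 1. For $\kappa>0$, let $u_i\in(0,1)$ solve $\sigma_iu_i^2\chi'(u_i)=\kappa$.
> 2. Find the unique $\kappa$ with $\sum_i\Delta_i\sqrt{\sigma_i\chi'(u_i)}=\sqrt s$.
> 3. Return $\lambda_i^*=\sqrt{\sigma_i\chi'(u_i)/s}$ and $\Gamma(s)=\sqrt{\kappa s}-\sum_ic_i\chi(u_i)$.

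Both equations are monotone and can be solved by bisection. Neither involves the initial error. We set $\Gamma(s)=0$ for $s\le s_0$. When the budget is unknown, we use the **mixed path**

$$\bar\lambda_i=\frac13\cdot\frac1T+\frac23\cdot\frac{\sqrt{\sigma_i}}{Z}.\tag{4}$$

## 4 THEORY OF NONLINEAR CHAINS

**Assumptions.** We use three conditions, each added to those before it.

- (A1) $G_i$ is convex and $C^1$ on $[0,\infty)$, and $g_i>0$ on $(0,\infty)$. We allow $g_i(0)>0$.
- (A2) $g_i$ is concave.
- (A3) For some $c>0$, $\lambda_i(1-c/x)\le g_i(x)\le\lambda_i$ for all $i$ and $x>0$.

The squared loss satisfies (A1) and (A2). The norm, the Huber loss and the losses (3), with $c=\max_ic_i$, satisfy all three.

For a speed $v\ge0$, define

$$h_i(v)=\inf\{x\ge0:g_i(x)\ge v\},\qquad V_k(v)=\sum_{i=k}^Nh_i(v),$$

with $\inf\emptyset=\infty$. Thus $h_i(v)$ is the lag that level $i$ needs in order to move at speed $v$. Let $L_k=\sum_{i\le k}\|d_i(0)\|$, and let $Q$ solve (1) in dimension one with $Q_k(0)=L_k$. When $L_1=\dots=L_N=L>0$, we write $W(s)$ for $Q_N(s)$.

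**Theorem 1 (A scalar chain is the worst case).** *Assume (A1). For all initial errors in $\mathbb R^n$ and all $s>0$:*

*(i) $\|q_N(s)\|\le\sum_i\|d_i(s)\|\le Q_N(s)$, with equality if $q_k(0)=L_k\mathbf e$ for a unit vector $\mathbf e$;*

*(ii) $Q_N(s)$ is nonincreasing in $s$ and in each $g_i$, and nondecreasing in each $L_k$;*

*(iii) with $I(L)=\sup\{v:V_1(v)\le L\}$,*

$$L-sI(L)\le W(s)\le V_1(L/s).\tag{5}$$

By (i) and (ii), $W(s)$ is exactly the largest error of the generator over all initial errors with $L_N\le L$. The proof rests on one observation: a moving level shortens its own link by at least as much as it lengthens the next (Appendix A.1).

For the squared loss, $V_1(v)=Rv$, so the upper bound in (2) extends to all vector errors, with $L_N$ in place of $q_N(0)$. In general the role of the resistance passes to $L/I(L)$. Under (A2), $V_1(I(L)/2)\le L/2$ by convexity, and (5) places the half-life of $W$ between $L/(2I(L))$ and $2L/I(L)$.

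To obtain the whole error curve, define the **progress** from link $k$ and its randomised version,

$$P_k(s)=\sup_{v\ge0}\{vs-V_k(v)\},\qquad \hat P_k(s)=\sup_{v\ge0}\Big\{vs-\sum_{i\ge k}E_ih_i(v)\Big\}.$$

Progress is the distance covered at speed $v$, less the total lag needed to sustain that speed.

**Theorem 2 (One formula covers both losses).** *Under (A1) and (A2),*

$$Q_N(s)\le\mathbb E\max_k\big(L_k-\hat P_k(s)\big)_+.\tag{6}$$

*Equality holds for the squared loss, where (6) is the identity in (2). It also holds for the norm, where it reads*

$$Q_N(s)=\max_k(L_k-\lambda_ks)_+.\tag{7}$$

The proof sends a walker down the chain, with jump rates given by the slopes of the $g_i$ along the solution (Appendix A.2). For norm-like losses the randomness can be removed, and there is a matching lower bound.

**Theorem 3 (Progress determines the error).** *Assume (A1)–(A3), and let $\mu=\min\{\lambda_j:L_j=L_N\}$. For all $s>0$ and $M\ge\max\{L_N,\mu s,3c\}$,*

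$$\Big|Q_N(s)-\max_k\big(L_k-P_k(s)\big)_+\Big|\le13\sqrt{cM}\,\log\frac Mc.\tag{8}$$

*There are chains with $M/c\to\infty$ for which the left side is at least $(1-o(1))\sqrt{cM/(2\pi)}$.*

The right side does not depend on $N$, on the dimension or on ratios of rates, and every link may have its own loss. The difficulty lies in links that run close to their top speed. The walker's waits at such links are long and do not concentrate. We group the links by mean wait and give each group a deadline, which it can meet cheaply precisely because its links are nearly saturated (Appendix A.3).

Since (8) is uniform in the rates, it can be minimised over them. Write $W_\lambda$ for $W$ under the path $\lambda$. For the losses (3), put

$$c=\max_ic_i,\qquad M=\max\{L,s/T,3c\},\qquad\varepsilon=13\sqrt{cM}\log(M/c).$$

For fixed $L$, $s$ and $T$ and bounded $\sigma_i$, we have $\varepsilon\to0$ as the gaps shrink.

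**Theorem 4 (The best fixed path).** *For the losses (3) and every $s>0$:*

*(i) $\big|\inf_\lambda W_\lambda(s)-(L-\Gamma(s))_+\big|\le\varepsilon$. In particular, no path lowers the worst-case error by more than $\varepsilon$ up to time $s_0$.*

*(ii) If $s>s_0$, then $\lambda^*$ is the unique maximiser of $P_1(s)$, and $W_{\lambda^*}(s)\le\inf_\lambda W_\lambda(s)+2\varepsilon$. Moreover $\lambda_i^*\to\sqrt{\sigma_i}/Z$ as $s\downarrow s_0$ and $\lambda_i^*\to1/T$ as $s\to\infty$. If the $\sigma_i$ are equal, $\lambda^*$ is uniform for every $s>s_0$.*

*(iii) The mixed path satisfies $W_{\bar\lambda}(3s)\le\inf_\lambda W_\lambda(s)+2\varepsilon$.*

Finally, let the path change during training. A **curriculum** has piecewise constant rates $\lambda_i(r)\ge0$ with $\sum_i\Delta_i\lambda_i(r)\le1$ at each time $r$. The **sweep** trains links $1,\dots,N$ in turn, giving all draws to link $i$ for a time $s\Delta_i/T$.

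**Theorem 5 (The best curriculum).** *For the norm and for the losses (3), every curriculum has $W(s)\ge(L-s/T)_+$. For the norm, the uniform path attains this bound, and it is the only fixed path to do so when $0<s\le LT$. For the losses (3), the sweep has*

$$W(s)\le(L-s/T)_++c+4c\log(NM/c).$$

With exact targets, therefore, no curriculum improves on uniform training in the worst case. With noisy targets, the best fixed path makes progress $\Gamma(s)<s/T$, and the sweep recovers the difference up to the stated error.

## 5 EXAMPLES

Let $\rho_t$ be the law of $x_0+tz$, for a data point $x_0$ and an independent standard Gaussian $z$. In the first two examples, level $i$ has its own function $f_i$, trained by gradient flow in $L^2(\rho_{t_i})$, and $f_0$ is the identity.

### 5.1 Distillation for general data

Suppose that the probability-flow ODE is well posed and transports the laws $\rho_t$, as it does for bounded data when $t_0>0$. Let $X_N\sim\rho_{T'}$, and let $X_i$ be the point at level $t_i$ on its trajectory. The gradient flow of $\mathbb E\,G_i(\|f_i(X_i)-\operatorname{sg}f_{i-1}(X_{i-1})\|)$ acts pointwise, so $q_i=f_i(X_i)-X_0$ solves (1) on each trajectory. Coupling $f_N(X_N)$ with $X_0$ bounds the 2-Wasserstein error at time $s$:

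$$W_2^2\big(\operatorname{Law}f_N(X_N),\rho_{t_0}\big)\le\mathbb E\,Q_N(s)^2.$$

Here $Q$ starts from that trajectory's own $L_k$. For the norm, the right side is $\mathbb E\max_k(L_k-\lambda_ks)_+^2$. The bound is attained for every such data distribution. Indeed, if $q_k(0)=L_k\mathbf e$ with deterministic $L_k$, the generated law is $\rho_{t_0}$ translated by $Q_N(s)\mathbf e$.

### 5.2 Teacher-free tuning for Gaussian data

Let $x_0\sim\mathcal N(0,I)$ and $X_i=x_0+t_iz$, and use ECT's loss $\lambda_i\mathbb E\|f_i(X_i)-\operatorname{sg}f_{i-1}(X_{i-1})\|$. Gaussian conditioning gives $X_{i-1}=\alpha_iX_i+\beta_iz_i$, where $z_i$ is standard Gaussian and independent of $X_i$, and

$$\alpha_i=\frac{1+t_it_{i-1}}{1+t_i^2},\qquad\beta_i=\frac{\Delta_i}{\sqrt{1+t_i^2}}.$$

Put $m_i=\prod_{j\le i}\alpha_j$ and $f_i(x)=m_ix+q_i$. The residual is $d_i-m_{i-1}\beta_iz_i$, which is independent of $X_i$. The functional gradient is therefore constant in $x$, and the flow preserves this family. On it, the flow is exactly (1) with the loss (3) and

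$$\sigma_i=m_{i-1}\,\mathbb E\|z\|\big/\sqrt{1+t_i^2}.$$

The Wasserstein distance between the generated law and its limit under training is $\|q_N(s)\|$. Our lower bounds thus hold for ECT's own objective in this setting.

### 5.3 Resistance can misrank paths

Take the norm and $\Delta_i=1/N$. The path $\lambda_i\equiv1/2$ has $R=2N$, and by (7) its worst-case error vanishes at time $2L$. The path with $\lambda_N=1/N$ and all other rates equal to 1 has $R=2N-1$, but it needs time $NL$. The two losses also favour different paths. By the Cauchy–Schwarz inequality, $R$ is minimised by $\lambda_i\propto\Delta_i^{-1/2}$, whereas Theorem 5 selects equal rates.

## 6 CONCLUSION

The resistance measures the speed of a chain trained with a squared loss. For norm-like losses the speed is given by a Legendre transform of the total lag. Optimising it proves that uniform training is best with exact targets, and shows how noise in the targets should tilt the path.

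Our results do not cover shared weights, finite steps or anisotropic target noise, and they do not predict FID. We do not know whether the logarithm in (8) is needed. Its constant is not tuned, and (8) is numerically informative only when $M/c$ is very large. Theorems 1 and 2, and Theorem 5 for the norm, have no such error term.

## A PROOFS

**Relation to earlier results.** The chain and its walker with constant rates come from SLPG. Comparison principles and solutions of constant speed are standard for car-following models; our $V_k$ are the correctors of Cardaliaguet & Forcadel (2019). That pursuit shortens a chain is in the spirit of Bruckstein (1993). The formula in (8) is of Hopf–Lax type. Representing a concave nonlinearity by a controlled process is classical (Fleming & Soner, 2006), and revealing the clocks in advance, as in (6), is an information relaxation (Brown et al., 2010). To our knowledge, the formula (6), the uniform estimate (8) and the optimal paths are new.

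We use the following facts throughout. For $x,v\ge0$, continuity of $g_i$ gives $h_i(v)\le x$ if and only if $v\le g_i(x)$. Hence $h_i$ is nondecreasing and lower semicontinuous, with $h_i(0)=0$, and it is convex under (A2). Also, an absolutely continuous function has derivative zero almost everywhere on its zero set.

### A.1 Proof of Theorem 1

Consider families of absolutely continuous real functions indexed by $0,\dots,N$. Call $u$ a *subsolution* if $\dot u_i\le-g_i(u_i-u_{i-1})$ almost everywhere on $\{u_i>u_{i-1}\}$. Call $w$ a *supersolution* if $w_i\ge w_{i-1}$ and $\dot w_i\ge-g_i(w_i-w_{i-1})$ almost everywhere.

**Lemma 6 (Comparison).** *If $u$ is a subsolution, $w$ is a supersolution, $u_0\le w_0$ and $u_i(0)\le w_i(0)$ for all $i$, then $u_i\le w_i$ for all $i$.*

*Proof.* Suppose that $u_{i-1}\le w_{i-1}$. Wherever $u_i>w_i$, we have $u_i-u_{i-1}>w_i-w_{i-1}\ge0$, so $\dot u_i\le\dot w_i$ almost everywhere on this set. Thus $(u_i-w_i)_+$ is nonincreasing, and it starts at zero. Induction on $i$ finishes the proof. □

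**The scalar chain stays ordered.** Suppose that $\dot Q_{i-1}\le0$, as holds for $i=1$, and put $\delta_i=Q_i-Q_{i-1}$. Where $\delta_i<0$, we have $\dot\delta_i=g_i(|\delta_i|)-\dot Q_{i-1}\ge0$. Since $\delta_i(0)\ge0$, it follows that $\delta_i\ge0$. Now $\dot Q_i=-g_i(\delta_i)$ where $\delta_i>0$, and $\dot Q_i=\dot Q_{i-1}$ almost everywhere where $\delta_i=0$. So $\dot Q_i\le0$, and the induction continues. By (1), $Q$ is both a subsolution and a supersolution.

(i) Almost everywhere,

$$\tfrac{d}{ds}\|d_j\|\le\|\dot q_{j-1}\|-\|\dot q_j\|.$$

Where $d_j\ne0$, this holds because $\dot q_j$ points along $-d_j$. Almost everywhere on $\{d_j=0\}$, we have $\dot q_j=\dot q_{j-1}$ and both sides vanish. Summing shows that $u_i=\sum_{j\le i}\|d_j\|$ satisfies $\dot u_i\le-\|\dot q_i\|$. Hence $u$ is a subsolution, and Lemma 6 gives $u_N\le Q_N$. Equality holds for $q_i=Q_i\mathbf e$, which solves (1).

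(ii) We have shown that $\dot Q_N\le0$. A scalar solution with larger $g_i$ or smaller $L_k$ is a subsolution of the original chain, so Lemma 6 applies.

(iii) Let $v=L/s$, and assume $V_1(v)<\infty$, since otherwise the upper bound is trivial. On $0\le r\le s$, put $w_i(r)=L-vr+\sum_{j\le i}h_j(v)$. This is a supersolution because $g_i(h_i(v))\ge v$, and it has $w_0\ge0$ and $w_i(0)\ge L$. Hence $W(s)\le w_N(s)=V_1(v)$.

For the lower bound, note that $0<I(L)<\infty$ by (A1), and let $v>I(L)$. Choose $x_i\in[0,h_i(v)]$ with $\sum_ix_i=L$. Continuity gives $g_i(x_i)\le v$ whenever $x_i>0$. Thus $u_i(r)=\sum_{j\le i}x_j-vr$ is a subsolution with $u_0\le0$ and $u_i(0)\le L$. So $W(s)\ge L-vs$, and we let $v\downarrow I(L)$. □

### A.2 Proof of Theorem 2

First suppose that each $g_i$ is Lipschitz with $g_i(0)=0$. Let $a_i(r)$ be the right derivative of $g_i$ at $\delta_i(r)$. Put $b_i=g_i(\delta_i)-a_i\delta_i$ and $b_0=0$. Concavity gives $g_i(x)\le a_ix+b_i$ for all $x\ge0$. Taking $x=0$ and $x=h_i(v)$ yields

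$$b_i\ge0,\qquad b_i\ge v-a_ih_i(v)\quad\text{whenever }h_i(v)<\infty.\tag{9}$$

Start a walker $J$ at level $N$. At time $r\le s$ it steps from $i\ge1$ to $i-1$ at rate $a_i(s-r)$. We realise this by making it leave $i$ when the rate, integrated since its arrival, reaches $E_i$. The rates are bounded and measurable, and the forward equation gives

$$\frac{d}{dr}\mathbb E\,Q_{J_r}(s-r)=\mathbb E\,b_{J_r}(s-r)$$

almost everywhere. With $L_0=0$, it follows that

$$Q_N(s)=\mathbb E\Big[L_{J_s}-\int_0^sb_{J_r}(s-r)\,dr\Big].$$

If $J_s=0$, the bracket is nonpositive. If $J_s=k\ge1$, the walker has visited only levels $i\ge k$, and the rate integrated at level $i$ is at most $E_i$. By (9), the integral is then at least $vs-\sum_{i\ge k}E_ih_i(v)$ for every $v$. The bracket is therefore at most $L_k-\hat P_k(s)$, which proves (6).

For general $g_i$, apply this to $\min\{g_i(x),mx\}$. By Theorem 1(ii), this replacement can only raise $Q_N$. It turns $h_i(v)$ into $\max\{h_i(v),v/m\}$, which decreases to $h_i(v)$ as $m\to\infty$. The corresponding suprema increase to $\hat P_k(s)$, and bounded convergence gives (6).

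For the squared loss, $b_i=0$, so $Q_N(s)=\mathbb EL_{J_s}$. Also $\hat P_k(s)$ is zero if $\sum_{i\ge k}E_i/\lambda_i\ge s$ and infinite otherwise. The maximum in (6) therefore equals $L_{J_s}$ almost surely.

For the norm, $\hat P_k(s)=s\min_{j\ge k}\lambda_j$. Since $L_k$ is nondecreasing in $k$, the right side of (6) is $\max_j(L_j-\lambda_js)_+$. Conversely, $Q_N(s)\ge Q_j(s)\ge(L_j-\lambda_js)_+$ for every $j$. □

### A.3 Proof of Theorem 3

Put $\nu=M/s\ge\mu$, $\omega=\sqrt{cM}$, $\Lambda=\log(M/c)>1$ and $F=\max_k(L_k-P_k(s))_+$. Let $k_0$ be the first index with $L_{k_0}=L_N$. Both $P_k$ and $\hat P_k$ are nondecreasing in $k$, so only $k\le k_0$ matters in (6) and in $F$. For each such $k$, some link $j\ge k$ has $\lambda_j=\mu\le\nu$. By (A3),

$$h_j(v)\le\frac{c\lambda_j}{\lambda_j-v}\quad(v<\lambda_j),\qquad h_j(v)=\infty\quad(v>\lambda_j).\tag{10}$$

**Lemma 7 (Mean waits).** *For $k\le k_0$, the supremum defining $P_k(s)$ is attained at some $v=v_k\le\nu$. There are numbers $\tau_k,\dots,\tau_N\ge0$ with sum $s$ such that, for each $j\ge k$:*

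*(a) $h_j(v')\ge h_j(v)+\tau_j(v'-v)$ for all $v'\ge0$;*

*(b) $h_j(v)^2\le4c\nu\tau_j$;*

*(c) $0\le\lambda_j-v\le4\sqrt{c\nu/\tau_j}$ if $\tau_j>4c/\nu$.*

*Proof.* A maximiser exists in $[0,\min_{j\ge k}\lambda_j]$ by upper semicontinuity. Extend each $h_j$ by zero to negative arguments. These functions are convex, nondecreasing and finite near 0, so the subdifferential of their sum is the sum of their subdifferentials (Rockafellar, 1970, Theorem 23.8). Since $s\in\partial V_k(v)$, we obtain the $\tau_j$ and (a).

For (b), put $x=h_j(v)$. Taking $v'=0$ in (a) gives $x\le v\tau_j$, which suffices if $x\le4c$. Otherwise take $v'=(1-2c/x)v$. Since $v\le\lambda_j$, (10) gives $h_j(v')\le x/2$. Then (a) gives $x/2\le2cv\tau_j/x$, as required.

For (c), put $y=\lambda_j-v$ and $A=4c/\tau_j<\nu$, and assume $y>0$. Taking $v'=v+y/2$ in (a) and (10) gives $\tau_jy/2\le2c\lambda_j/y$, that is, $y^2\le A(y+v)$. Hence $y\le A+\sqrt{Av}\le2\sqrt{A\nu}$. □

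**Upper bound.** Round each $v_k$ down to a multiple $\bar v_k$ of $\omega/s$. At most $M/\omega$ nonzero values occur. With $S_k(v)=\sum_{j\ge k}(E_j-1)h_j(v)$, testing the supremum at $\bar v_k$ gives

$$\hat P_k(s)\ge P_k(s)-\omega-S_k(\bar v_k).$$

By (6), $Q_N(s)\le F+\omega+\mathbb EU$, where $U=\max_{k\le k_0}S_k(\bar v_k)_+$.

Fix a nonzero value $v$ that occurs, and let $k$ be the first index with $\bar v_k=v$. Lemma 7(b) gives $\sum_{j\ge k}h_j(v)^2\le4\omega^2$. Since $\mathbb Ee^{x(E_j-1)}\le e^{x^2}$ for $0\le x\le1/2$, we get $\mathbb Ee^{S_k(v)/(4\omega)}\le e^{1/4}$. As $l$ decreases from $N$ to $k$, the sums $S_l(v)$ form a martingale. Doob's inequality and a union bound over $v$ give

$$\mathbb P(U>x)\le(M/\omega)\,e^{1/4-x/(4\omega)}.$$

Integrating the minimum of this bound and 1 gives $\mathbb EU\le\omega(2\Lambda+5)$. Thus $Q_N(s)\le F+8\omega\Lambda$.

**Lower bound: three moves.** Fix $k\le k_0$, take $v$ and $\tau_j$ from Lemma 7, and abbreviate $h_j=h_j(v)$. We bound $Q_N(s)$ from below in terms of $L_k-P_k(s)$. By Theorem 1(ii), we may lower the initial values to 0 below level $k$ and to $L_k$ from level $k$ upwards. Then $Q_{k-1}(r)=0$ for $r\ge0$. Extend $Q_j(r)=L_k$ to $r<0$ for all $j\ge k-1$.

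For $j\ge k$, the function $Q_j$ is Lipschitz on $\mathbb R$, and $\dot Q_j\ge-g_j(Q_j-Q_{j-1})\ge-\lambda_j$ almost everywhere. In particular, for all $r$ and all $x\ge0$,

$$Q_j(r)\ge Q_{j-1}(r),\qquad Q_j(r)\ge Q_j(r-x)-\lambda_jx.\tag{11}$$

Suppose that $\tau_j>0$, and put $b_j=v-h_j/\tau_j$. Lemma 7(a) at $v'=g_j(x)$ gives $g_j(x)\le x/\tau_j+b_j$. Integrating the resulting linear differential inequality gives, for any deadline $\theta\in[0,\infty]$,

$$Q_j(r)\ge e^{-\theta/\tau_j}Q_j(r-\theta)+\int_0^\theta e^{-x/\tau_j}\Big(\frac{Q_{j-1}(r-x)}{\tau_j}-b_j\Big)dx,$$

where the first term is absent if $\theta=\infty$. With $X_j=\min\{\tau_jE_j,\theta\}$ and the first inequality in (11), this becomes

$$Q_j(r)\ge\mathbb E\big[Q_{j-1}(r-X_j)-b_jX_j\big].\tag{12}$$

We read (11) and (12) as moves of a walker at level $j$. It may step down at once for free, pause at cost $\lambda_j$ per unit time, or take a *timed step* of duration $X_j$ and cost $b_jX_j$. Deadlines and pauses may depend on the clocks of higher levels, because these are independent of $E_j$. Conditioning successively from level $N$ down to level $k$ shows that any such strategy, with total duration $H$ and total cost $C$, satisfies

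$$Q_N(s)\ge L_k\,\mathbb P(H>s)-\mathbb EC.\tag{13}$$

**Lower bound: the strategy.** Call link $j$ *light* if $\tau_j\le4c/\nu$. Divide the other links into classes $\{j:\tau/2<\tau_j\le\tau\}$, where $\tau=2^l\cdot4c/\nu$ and $l\ge1$. Since $\tau_j\le s$, at most $\log_2(M/c)$ classes are nonempty. Give each class the budget $B=\sum\tau_j$, summed over its links. The links of a class need not be adjacent. The walker acts as follows.

- At a light link it takes a timed step with no deadline, or steps down at once if $\tau_j=0$.
- At a link of a class, other than the lowest link of that class, it takes a timed step whose deadline is the unspent budget of the class.
- At the lowest link $j_*$ of a class, it pauses for the unspent budget and then steps down.
- At one link with $\lambda_j\le\nu$, it first makes an extra pause of length $x_*=2\omega\sqrt\Lambda/\nu$, which is charged to no budget.

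Each class uses exactly its budget, so $H=s+x_*+\sum_{\rm light}\tau_j(E_j-1)$. We have $\sum_{\rm light}\tau_j^2\le4cs/\nu$, and $\mathbb Ee^{-x(E_j-1)}\le e^{x^2/2}$ for $x\ge0$. Chernoff's bound gives

$$\mathbb P(H\le s)\le\exp\Big(-\frac{\nu x_*^2}{8cs}\Big)=e^{-\Lambda/2}=\frac\omega M.\tag{14}$$

**Lower bound: the cost.** A light link has expected cost $v\tau_j-h_j$. This includes the case $\tau_j=0$, where $h_j=0$ by Lemma 7(b). The extra pause costs at most $2\omega\sqrt\Lambda$.

Now fix a class, and let sums run over its links. Put $Y=\sum_{j\ne j_*}\tau_jE_j$. The timed steps last $\min\{Y,B\}$ in total, and the pause lasts $(B-Y)_+$. The cost of the class therefore exceeds $\sum_j(v\tau_j-h_j)$, in expectation, by

$$h_{j_*}+\mathbb E\sum_{j\ne j_*}\frac{h_j}{\tau_j}(\tau_jE_j-X_j)+(\lambda_{j_*}-v)\,\mathbb E(B-Y)_+.$$

The terms $\tau_jE_j-X_j$ are nonnegative and sum to $(Y-B)_+$. By Lemma 7, $h_{j_*}\le2\sqrt{c\nu B}$, and both $h_j/\tau_j$ and $\lambda_{j_*}-v$ are at most $4\sqrt{2c\nu/\tau}$. Moreover $\mathbb E(Y-B)^2=\sum_j\tau_j^2\le\tau B$. The excess is thus at most

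$$2\sqrt{c\nu B}+4\sqrt{2c\nu/\tau}\,\sqrt{\tau B}\le8\sqrt{c\nu B}.$$

The budgets sum to at most $s$, so the Cauchy–Schwarz inequality bounds the total excess by $8\omega\sqrt{\Lambda/\log2}$. The terms $v\tau_j-h_j$, summed over all $j\ge k$, give $P_k(s)$. By (13), (14) and $L_k\le M$,

$$Q_N(s)\ge L_k-P_k(s)-\omega\Big(1+2\sqrt\Lambda+8\sqrt{\Lambda/\log2}\Big)\ge L_k-P_k(s)-13\omega\sqrt\Lambda.$$

Since $Q_N(s)\ge0$ and $k\le k_0$ was arbitrary, this proves (8).

**The square root is necessary.** Take the Huber loss $g_i(x)=\min\{x/c,1\}$, with $N\ge3$ and $L_k=s=M=Nc$ for all $k$. Then $h_i(v)=cv$ for $v\le1$, so $P_1(s)=0$ and $F=Nc$. Also $\hat P_k(s)\ge\hat P_1(s)=c(N-\sum_iE_i)_+$. By (6) and Stirling's formula,

$$F-Q_N(s)\ge c\,\mathbb E\Big(N-\sum_iE_i\Big)_+=\frac{cN^{N+1}e^{-N}}{N!}\sim\sqrt{\frac{cM}{2\pi}}.\qquad\square$$

### A.4 Proof of Theorem 4

Every path has $\min_i\lambda_i\le1/T$. Theorem 3 therefore gives, simultaneously for all paths,

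$$\big|W_\lambda(s)-(L-P_1(s))_+\big|\le\varepsilon,\qquad P_1(s)=\sup_{0\le v<\min_i\lambda_i}\Big\{vs-\sum_ic_i\chi(v/\lambda_i)\Big\}.\tag{15}$$

On $[0,1)$, the function $\chi$ is convex and tends to infinity. Its derivative is continuous and increases strictly from $\chi'(0)\ge1$ to infinity.

**Parts (i) and (ii).** By convexity, $P_1(s)>0$ exactly when $s>\chi'(0)\sum_ic_i/\lambda_i$. By the Cauchy–Schwarz inequality, the least value of this threshold over paths is $s_0$. This proves (i) for $s\le s_0$.

Let $s>s_0$, and substitute $u_i=v/\lambda_i\in(0,1)$ for $v>0$. The constraint on the path becomes $v\le(\sum_i\Delta_i/u_i)^{-1}$. For fixed $u$ the objective increases strictly with $v$, so we must maximise

$$\Psi(u)=s\Big(\sum_i\Delta_i/u_i\Big)^{-1}-\sum_ic_i\chi(u_i)$$

over $(0,1)^N$. Its supremum is positive. If a coordinate tends to 0, then $\limsup\Psi\le0$, and if one tends to 1, then $\Psi\to-\infty$. A maximiser thus exists. With $v=(\sum_i\Delta_i/u_i)^{-1}$, its first-order conditions are

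$$\sigma_iu_i^2\chi'(u_i)=sv^2=:\kappa,\qquad\text{that is,}\qquad s\lambda_i^2=\sigma_i\chi'(u_i).\tag{16}$$

Together with $\sum_i\Delta_i\lambda_i=1$, these are the equations of Algorithm 1. As $\kappa$ runs over $(0,\infty)$, each $u_i$ increases continuously from 0 to 1, and $\sum_i\Delta_i\sqrt{\sigma_i\chi'(u_i)}$ increases strictly from $\sqrt{s_0}$ to infinity. The solution is therefore unique, and its value is $\Gamma(s)$. The error bounds follow from (15).

As $s\downarrow s_0$, all $u_i\to0$, and (16) gives $\lambda_i^*\to\sqrt{\sigma_i}/Z$. As $s\to\infty$, all $u_i\to1$, so $\lambda_i^*/\lambda_j^*=u_j/u_i\to1$. Equal $\sigma_i$ give equal $u_i$, and hence equal rates.

**Part (iii).** For $s\le s_0$, the claim follows from (i) and $W_{\bar\lambda}\le L$. Let $s>s_0$. A profile has $\chi(u)\le1/(1-u)$, so convexity gives

$$\frac{1-u}2\,\chi'(u)\le\chi\Big(\frac{1+u}2\Big)\le\frac2{1-u}.$$

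By (16), $\lambda_i^*-v=\lambda_i^*(1-u_i)\le2\sqrt{\sigma_i/s}$. Since $v\le1/T$ and $s>Z^2$, it follows that $\lambda_i^*\le3\bar\lambda_i$. Tripling all rates is the same as tripling the time. Theorem 1(ii) now gives $W_{\bar\lambda}(3s)\le W_{\lambda^*}(s)$, and part (ii) finishes the proof. □

### A.5 Proof of Theorem 5

The proofs of Lemma 6 and of Theorem 1(i) and (ii) do not use positivity of the rates, and they apply on each interval where the rates are constant. The worst case is therefore still $Q_i(0)=L$ for all $i\ge1$. For each $i$,

$$L-Q_N(s)\le L-Q_i(s)\le\int_0^s\lambda_i(r)\,dr.$$

Multiplying by $\Delta_i$ and summing gives $T(L-Q_N(s))\le s$, which is the lower bound. For the norm and a fixed path, (7) gives $W(s)=(L-s\min_i\lambda_i)_+$. Only the uniform path has $\min_i\lambda_i\ge1/T$, which proves the second claim.

For the sweep, we use $1/\psi(x)\le1+4/x$. For $x\ge2$ this follows from $\psi(x)\ge1-1/x$. For $x\le2$, concavity gives $\psi(x)\ge x\psi(2)/2\ge x/4$.

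Put $y=(L-s/T+4c\log(NM/c))_+$. We show by induction that level $i$ ends its turn at or below $y+ic/N$. This holds for $i=0$. During the turn of link $i$, level $i-1$ is frozen, and after rescaling time, link $i$ trains at rate 1 for a time $s/T$. The nonincreasing quantity $D=Q_i-y-(i-1)c/N$ is at most $Q_i-Q_{i-1}$, and it starts at or below $L-y\le M$. Whilst $D>c/N$,

$$-\dot D\ge\psi(D/c)\ge(1+4c/D)^{-1}.$$

If $D$ starts above $c/N$, it therefore reaches $c/N$ within the time $L-y+4c\log(NM/c)\le s/T$. This completes the induction, and $i=N$ gives $W(s)\le y+c$. □

### A.6 Two profiles

The pseudo-Huber loss $\lambda_i\sqrt{x^2+c_i^2}$ gives $\psi(x)=x/\sqrt{1+x^2}$, which is a profile by direct calculation.

For the noisy norm, let $\xi=z/\mathbb E\|z\|$ and $\ell(x)=\mathbb E\|x\mathbf e+\xi\|$. Rotation invariance gives $\mathbb E\|d+c_i\xi\|=c_i\ell(\|d\|/c_i)$, so (3) holds with $\psi=\ell'$. The function $\ell$ is even, convex and 1-Lipschitz, with $\ell(0)=1$ and $\ell(x)\ge x$. Hence $\psi(0)=0$, $\psi\le1$ and $\psi(x)\ge(\ell(x)-\ell(0))/x\ge1-1/x$.

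Let $\phi$ be the Gaussian density of $\langle\xi,\mathbf e\rangle$. If $n=1$, then $\ell''=2\phi$. If $n\ge2$, let $\varrho$ be the norm of the part of $\xi$ orthogonal to $\mathbf e$. Then $\ell''$ is the convolution of $\phi$ with $y\mapsto\mathbb E[\varrho^2(y^2+\varrho^2)^{-3/2}]$. This kernel has integral 2 and decreases in $|y|$, so it is a mixture of indicators of intervals $[-a,a]$. The Gaussian mass of $[x-a,x+a]$ decreases strictly in $x\ge0$. In both cases, therefore, $\ell''$ is continuous, positive and strictly decreasing on $[0,\infty)$. So $\psi$ is strictly increasing and strictly concave, and $\psi<1$.

Finally, differentiating the Gaussian density shows that the Laplacian of $y\mapsto\mathbb E\|y+z\|$ at 0 is $\mathbb E[\|z\|(\|z\|^2-n)]=\mathbb E\|z\|$. By symmetry and scaling, $\psi'(0)=(\mathbb E\|z\|)^2/n\le1$. □
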